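\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\MSR}{MSR$_{NC}$}
\newcommand{\Put}{\mathit{put}}
\newcommand{\Get}{\mathit{get}}
\newcommand{\Ch}{\mathit{Ch}}
\newcommand{\Ho}{\mathsf{H}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\Mul}{\mathsf{M}}
\newcommand{\Down}{\mathsf{D}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\prv}{\mathrm{prev}}

\title{Multithreaded Programs of Bounded Depth\\ Cannot Simulate a Lossy Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
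\maketitle

\begin{abstract}
We prove a limit on the expressive power of multithreaded programs with pure
names, written in Delzanno's Thread Definition Language (TDL).

Delzanno decides safety for TDL programs with one variable per thread by
translating them into monadic multiset rewriting over ordered numbers. Five
rules of the target language specify a lossy FIFO channel with two kinds of
messages. We show that no TDL program of \emph{bounded depth}, i.e., one whose
chains of linked names have bounded length, has the language of this channel.
This holds for any number of variables per thread, with unrestricted silent
steps, and for every upward closed acceptance condition. Hence the translation
has no language-preserving converse, even into the class of all depth-bounded
programs.

The proof rests on a theorem about well-quasi-orders: the subword order on
binary words has no order reflection into nested multisets of any fixed nesting
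depth. Maximal order types alone cannot detect this. In particular, words do not
reflect into the state spaces of $\nu$-Petri nets, which settles one direction
of a comparison left open by Bonnet, Finkel, Haddad, and Rosa-Velardo.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\citet{Del07} models multithreaded software in the Thread Definition Language
(TDL). A thread is a finite-state machine whose local variables hold \emph{pure
names}. It can generate a name, compare names for equality, pass them in a
rendez-vous, and start new threads. Safety is undecidable for TDL, since threads
can form linked lists. It is decidable for \emph{monadic} programs, in which a
thread has at most one variable and a message carries at most one name. The
decision procedure replaces names by rational numbers and works in the monadic
fragment of \MSR, a language of multiset rewriting rules with the constraints
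$=$ and $>$.

\paragraph{The Problem}
This translation gives names an order that the source program cannot see, and
the decision procedure remains correct for specifications that do use the order.
Such a specification can, for instance, keep messages in a lossy FIFO channel.
We ask whether a more generous class of TDL programs can recover this power,
with additional variables taking the place of the order.

The natural candidate is the class of \emph{depth-bounded} programs, which allows
any number of variables and excludes only arbitrarily long chains of linked
names. Bounded depth is the standard condition under which name-passing systems
are well-structured and have a decidable safety problem \citep{Mey08,WZH10}. It
is satisfied by all monadic programs, and also by the challenge-response protocol
that \citet{Del07} verifies outside the monadic fragment.

\paragraph{Order Reflections}
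A \emph{reflection} between quasi-orders is a map $f$ such that $f(x)\le f(y)$
implies $x\le y$. \citet{BFHR13} relate simulations between well-structured
systems to reflections between their state spaces, and they exclude reflections
by comparing maximal order types. Their method leaves open the comparison of lossy
channel systems with $\nu$-Petri nets, the Petri nets whose tokens carry one pure
name. It gives no obstruction in our case either. Binary words have maximal order
type $\omega^\omega$, whereas the markings of a $\nu$-Petri net with $d$ places
already have type $\omega^{\omega^d}$.

\paragraph{Our Contribution}
We prove that binary words under the subword order do not reflect into any order
built from finite sets and $\Nat$ by finitely many products, finite multisets, and
finite powersets (Theorem~\ref{thm:order}). To do so, we compare families of words
whose repetition counts have widely different magnitudes, and we label the
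magnitudes by ordinals. Families of binary words then encode every ordinal below
$\varepsilon_0$. Families in a fixed target order can only encode ordinals below
some smaller bound.

For programs we obtain the following consequence (Theorem~\ref{thm:main}). Suppose
that a depth-bounded program with an upward closed acceptance condition can
receive every binary word and then deliver it. Then, for every $R\ge1$, it can also
receive some word $v$ and deliver a word that is not a subword of $v^R$. Such a
program is therefore not a lossy channel, and monadic \MSR{} cannot be translated
back into depth-bounded TDL with the same language. Finally, we determine the
subword-closed sets of inputs for which receiving a word and delivering exactly its
subwords is possible in bounded depth. They are the sets for which it is
possible with no variables at all (Theorem~\ref{thm:dichotomy}).

\paragraph{Plan of the Paper}
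Section~\ref{sec:tdl} recalls TDL and specifies the lossy channel.
Section~\ref{sec:nested} maps configurations of bounded depth into nested orders.
Section~\ref{sec:words} proves that words do not reflect into these orders, and
Section~\ref{sec:limits} draws the consequences for programs.
Section~\ref{sec:conclusions} concludes and discusses related work. The Appendix
derives an ordinal bound from standard results.

\section{TDL Programs and Lossy Channels}
\label{sec:tdl}

\paragraph{Terminology}
By an \emph{order} we mean a quasi-order. Reflections need not be monotone, and
they compose. We write $u\sqsubseteq v$ if $u$ is a \emph{subword} of $v$, i.e., if
$u$ is obtained by deleting letters of $v$. A \emph{factor} is a contiguous
subword, $\epsilon$ is the empty word, and $v^R$ is the concatenation of $R$
copies of $v$. An ordinal is identified with the set of smaller ordinals. We put
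$\theta_0=1$ and $\theta_{j+1}=\omega^{\theta_j}$, so that
$\varepsilon_0=\sup_j\theta_j$.

\subsection{Programs and Their Languages}

We summarize the definitions of \citet{Del07}. A program is a finite set of
thread definitions, each with finitely many control locations, variables, and
rules. Variables range over an infinite set of values. Finitely many values are
denoted by constants, including the initial value $\bot$. We call all other values
\emph{names}.

The state of a thread is an atom $s(n_1,\ldots,n_k)$, where $s$ is its location and
$n_1,\ldots,n_k$ are the values of its variables. A \emph{configuration} is a finite
multiset of such atoms, together with the finite set of names used so far. A step
has one of four forms.
\begin{itemize}
\item In an \emph{internal move}, a thread tests a conjunction of equalities and
disequalities and assigns values of variables or constants to its variables.
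\item In a \emph{name generation}, a thread assigns an unused name to a variable.
\item In a \emph{thread creation}, a thread starts another one and initializes it
with its own values or with constants.
\item In a \emph{rendez-vous}, a sending rule $e!m$ and a receiving rule $e'?m'$ of
two threads fire together, provided that the channel expressions $e$ and $e'$ have
the same value. The values of the tuple $m$ are passed to the receiver. Both rules
may have guards and assignments.
\end{itemize}
We write $G\preccurlyeq G'$ if some injective renaming of the names occurring in the
atoms of $G$ turns them into a sub-multiset of the atoms of $G'$. Constants are not
renamed, and the sets of used names are ignored.

\begin{definition}
A \emph{labelled program} is a TDL program together with a set of initial
configurations, a set of accepting configurations that is upward closed for
$\preccurlyeq$, and a labelling of its steps. The label of a step is a letter or
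$\epsilon$, and depends only on the rule or pair of rules that is fired. The
\emph{language} of the program consists of the words that label runs from an
initial to an accepting configuration.
\end{definition}

This includes the usual coverability languages. When all configurations are
accepting, the language is the set of \emph{traces}.

\begin{lemma}
\label{lem:mono}
If $G\preccurlyeq G'$ and a word labels a run from $G$ to an accepting configuration,
then it labels such a run from $G'$.
\end{lemma}
\begin{proof}
An injective renaming preserves equalities and disequalities. A step from $G$ can
thus be copied by the corresponding threads of $G'$, while the other threads stay
idle. If the step generates a name, the copy generates one too, and we extend the
renaming accordingly. The resulting configurations are again related by
$\preccurlyeq$. The claim follows by induction on the run and by upward closure.
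\end{proof}

\begin{definition}
The \emph{name graph} of a configuration has as vertices the names that occur in
its atoms. Two distinct names are adjacent if they occur in a common atom. The
\emph{depth} of the configuration is the largest number of vertices on a simple
path of this graph, or $0$ if the graph is empty. A labelled program is
\emph{depth-bounded} if the configurations reachable from its initial ones have
bounded depth.
\end{definition}

\begin{example}
The name graph of a monadic program has no edges, so its depth is at most~$1$. In
the challenge-response protocol of \citet[Example~1]{Del07}, a connected component
contains at most the two identifiers and the two nonces of one session. The depth
is at most~$4$, although the numbers of threads and names are unbounded.
\end{example}

\subsection{Two Specifications of a Lossy Channel}

The \emph{lossy channel} is the transition system with states $\{a,b\}^*$, initial
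state $\epsilon$, and transitions
\[
w\xrightarrow{\ \Put_m\ }wm,
\qquad
w'mw\xrightarrow{\ \Get_m\ }w
\qquad(m\in\{a,b\}).
\]
In the second transition the messages of $w'$ are lost. Allowing losses at any
position, as in \citet{AJ96}, gives the same traces, because a loss can be
postponed until a later message is read. Let $\Ch$ be the set of traces. For
$u=m_1\cdots m_n$, we write $\Put(u)=\Put_{m_1}\cdots\Put_{m_n}$, and similarly
$\Get(u)$. Then
\begin{equation}
\label{eq:channel}
\Put(v)\,\Get(u)\in\Ch\quad\text{if and only if}\quad u\sqsubseteq v.
\end{equation}

An \MSR{} rule $\mathcal M\to\mathcal M':\varphi$ replaces an instance of the
multiset of atoms $\mathcal M$ by the corresponding instance of $\mathcal M'$. The
variables take rational values that satisfy $\varphi$. A specification is
\emph{monadic} if its predicates have at most one argument and its constraints are
conjunctions of formulas $x=y$ and $x>y$. The first part of the next proposition is
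an instance of the known simulation of lossy channels by constrained multiset
rewriting \citep{ADV11}.

\begin{proposition}
\label{prop:positive}
The language $\Ch$ is the set of traces of a monadic \MSR{} specification with five
rules. It is also the set of traces of a TDL program with at most two variables
per thread.
\end{proposition}
\begin{proof}
For the first claim, start from $\mathit{init}$ and use the following rules, where
$m\in\{a,b\}$. Labels other than $\epsilon$ are shown on the right.
\[
\begin{array}{lll}
\mathit{init}\to\mathit{head}(x)\mid\mathit{tail}(y) & :\ x=y\\
\mathit{tail}(x)\to m(y)\mid\mathit{tail}(z) & :\ y>x,\ z=y &\qquad\Put_m\\
\mathit{head}(x)\mid m(y)\to\mathit{head}(z) & :\ y>x,\ z=y &\qquad\Get_m
\end{array}
\]
Messages have distinct values, and no value exceeds that of $\mathit{tail}$. Read
the messages whose values exceed that of $\mathit{head}$ in increasing order. On
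this word, the labelled rules perform exactly the transitions of the channel.

For the second claim, start with one $\mathit{Writer}$ and one $\mathit{Reader}$ of
the following program, where $\mathit{start}$ is a constant.
\[
\begin{array}{lll}
\multicolumn{3}{l}{\text{Thread }\mathit{Writer}(\text{local }t,n)}\\
\quad w_0\to w_1 & [t:=\mathit{start}]\\
\quad w_1\to w_2 & [n:=\mathit{new}]\\
\quad w_2\to w_3 & [\mathit{run}\ \mathit{Cell}_m\ \mathit{with}\ l:=t,\ r:=n] &\qquad\Put_m\\
\quad w_3\to w_1 & [t:=n]\\[4pt]
\multicolumn{3}{l}{\text{Thread }\mathit{Cell}_m(\text{local }l,r)}\\
\quad \mathit{full}_m\xrightarrow{l!\langle r\rangle}\mathit{read}_m & &\qquad\Get_m\\
\quad \mathit{full}_m\xrightarrow{l!\langle r\rangle}\mathit{lost}_m\\[4pt]
\multicolumn{3}{l}{\text{Thread }\mathit{Reader}(\text{local }h)}\\
\quad r_0\to r_1 & [h:=\mathit{start}]\\
\quad r_1\xrightarrow{h?\langle x\rangle}r_1 & [h:=x]
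\end{array}
\]
The full cells form a list in order of creation, and only the first of them can
synchronize with the reader. Thus the program can append a message, deliver the
first message, or silently drop the first message. Its traces are $\Ch$.
\end{proof}

The first specification uses the order on values, and the second builds lists of
unbounded length. We show that a program with neither resource must fail.

\section{From TDL to Nested Orders}
\label{sec:nested}

\subsection{Preliminaries on Nested Orders}

Products are ordered componentwise. For an order $X$, let $\Mul(X)$ be the set of
finite multisets over $X$, where $M\le M'$ if the occurrences in $M$ can be mapped
injectively to greater or equal occurrences in $M'$. Subsets of $X$ carry the
\emph{Hoare} and \emph{Smyth} orders
\[
\begin{array}{lcl}
A\le_{\Ho}B &\iff& \text{for every $x\in A$ there is $y\in B$ with $x\le y$},\\
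A\le_{\Sm}B &\iff& \text{for every $y\in B$ there is $x\in A$ with $x\le y$}.
\end{array}
\]
We write $\Ho(X)$ and $\Sm(X)$ for the finite subsets with these orders, and
$\Ho^\infty(X)$ and $\Sm^\infty(X)$ for arbitrary subsets. Reflections lift to all
of these constructions by elementwise application.

\begin{definition}
An order is \emph{basic} if it is built from $(\Nat,\le)$ by finitely many
applications of $\times$, $\Ho$, and $\Sm$. An order is \emph{nested} if it reflects
into a basic order.
\end{definition}

\begin{lemma}
\label{lem:hall}
Finite sets ordered by equality are nested. Nested orders are closed under
$\times$, $\Ho$, $\Sm$, and $\Mul$.
\end{lemma}
\begin{proof}
The map $i\mapsto(i,n-i)$ reflects $(\{1,\ldots,n\},=)$ into $\Nat\times\Nat$.
Closure under $\times$, $\Ho$, and $\Sm$ follows by lifting reflections. For
multisets, define $f:\Mul(X)\to\Ho(\Nat\times\Sm(X))$ by
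\[
f(M)=\{(|M_0|,\mathit{set}(M_0)) : M_0\text{ is a sub-multiset of }M\},
\]
where $\mathit{set}(M_0)$ is the set of elements of $M_0$. Suppose that
$f(M)\le_{\Ho}f(M')$. Then, for every sub-multiset $M_0$ of $M$, at least $|M_0|$
occurrences in $M'$ lie above some element of $M_0$. Hall's marriage theorem gives
$M\le M'$. Thus $f$ is a reflection.
\end{proof}

\subsection{Translation of Configurations}

We use the familiar recursive decomposition of graphs without long paths
\citep{Ding92,Mey08}.

\begin{proposition}
\label{prop:conf}
For every TDL program and every $d$, the configurations of depth at most $d$,
ordered by $\preccurlyeq$, form a nested order.
\end{proposition}
\begin{proof}
Fix the locations and their arities. For a finite set $C$ of constants, let
$K(d,C)$ be the set of multisets of atoms over $C$ and names that have depth at most
$d$, ordered by $\preccurlyeq$. We prove by induction on $d$ that $K(d,C)$ is nested
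for every $C$.

The order $K(0,C)$ consists of the multisets over the finite set of atoms without
names, and is nested by Lemma~\ref{lem:hall}.

Let $d\ge1$, and let $C'$ extend $C$ by new constants $c_1,\ldots,c_d$. Split
$G\in K(d,C)$ into the multiset $G_0$ of its atoms without names and the multisets
$G_1,\ldots,G_r$ of atoms that belong to the connected components of its name graph.
In each component choose a longest simple path, and replace its names by
$c_1,c_2,\ldots$ throughout $G_i$. Call the result $G_i^\flat$. Any two longest
paths of a connected graph meet, so $G_i^\flat\in K(d-1,C')$. Consider the map
\[
G\ \mapsto\ \bigl(G_0,\ [G_1^\flat,\ldots,G_r^\flat]\bigr)
\ \in\ K(0,C)\times\Mul(K(d-1,C')).
\]
Suppose that the image of $G$ is below that of $G'$. Then $G_0$ is included in $G'_0$,
and there is an injection $\pi$ with $G_i^\flat\preccurlyeq(G'_{\pi(i)})^\flat$ for
$1\le i\le r$. Extend each of these renamings by sending the name replaced by $c_j$ in
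$G_i$ to the name replaced by $c_j$ in $G'_{\pi(i)}$. This gives
$G_i\preccurlyeq G'_{\pi(i)}$. Different components have disjoint sets of names, so the
renamings combine to give $G\preccurlyeq G'$. The map is thus a reflection, and its
target is nested by induction and Lemma~\ref{lem:hall}.
\end{proof}

\section{Words Do Not Reflect into Nested Orders}
\label{sec:words}

This section proves the following theorem.

\begin{theorem}
\label{thm:order}
Let $X$ be a nested order, let $f:\{a,b\}^*\to X$ be any map, and let $R\ge1$. Then
there are words $u,v$ such that $f(u)\le f(v)$ and $u\not\sqsubseteq v^R$. In
particular, $(\{a,b\}^*,\sqsubseteq)$ does not reflect into $X$.
\end{theorem}

We consider families of objects that depend on integer parameters, each parameter
being much larger than the preceding ones. In Section~\ref{sec:types} we assign to
every family in $X$ a \emph{type} that suffices to establish comparisons. The order of
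types is too small to accommodate all ordinals below $\varepsilon_0$. In
Section~\ref{sec:ordinals} we encode all these ordinals by families of binary words.

\subsection{Generic Values}

For every rational $p$, let $z_p$ be a parameter ranging over $\Nat$. We say that
$z_p$ is \emph{earlier} than $z_q$ if $p<q$. Fix a non-principal ultrafilter $\calU$
on $\Nat$, and write $(\calU z)\,\psi$ for $\{z:\psi\}\in\calU$. A property $\varphi$ of
$z_{p_1},\ldots,z_{p_n}$, where $p_1<\cdots<p_n$, holds \emph{generically} if
\[
(\calU z_{p_1})\cdots(\calU z_{p_n})\ \varphi.
\]
The following facts are immediate from the ultrafilter axioms.
\begin{itemize}
\item[(G1)] Adding unused parameters, or renaming the indices by a strictly increasing
map, does not affect whether a property holds generically.
\item[(G2)] Exactly one of $\varphi$ and $\neg\varphi$ holds generically. Generic
properties are closed under finite conjunction and under consequence. In
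particular, each of them holds for some values.
\item[(G3)] If $E$ is an $\Nat$-valued function of finitely many parameters earlier
than $z_p$, then $z_p>E$ generically.
\end{itemize}

\begin{definition}
Let $X$ be an order and $\Lambda$ an ordinal, whose elements we call \emph{colours}.
A \emph{term} over $X$ and $\Lambda$ is a triple $t=(P,c,g)$, where $P\subseteq\Rat$ is
finite, $c:P\to\Lambda$ is any map, and $g$ is any $X$-valued function of the
parameters $z_p$ with $p\in P$. A \emph{renaming} of $t$ is obtained by transporting
$c$ and $g$ along a strictly increasing map $P\to\Rat$. The term $t$ \emph{precedes}
$t'=(P',c',g')$ if
\[
c(p)\le c'(q)\ \text{ implies }\ p<q\qquad\text{for all $p\in P$ and $q\in P'$}.
\]
\end{definition}

The sets $P$ and $P'$ may overlap, and a common index may have different colours in
the two terms.

\subsection{Types of Terms}
\label{sec:types}

A \emph{type order} is an order built from ordinals below $\varepsilon_0$ by finitely
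many applications of $\times$, $\Ho^\infty$, and $\Sm^\infty$. The next lemma follows
from standard results on well-quasi-orders, and is proved in the Appendix.

\begin{lemma}
\label{lem:small}
For every type order $Z$ there is $k\ge1$ such that $\theta_k$ does not reflect
into~$Z$.
\end{lemma}

\begin{lemma}
\label{lem:types}
For every basic order $X$ and every $\Lambda<\varepsilon_0$, there are a type order $Z$
and a map $\tau$ from terms over $X$ and $\Lambda$ to $Z$ with the following properties.
\begin{enumerate}
\item[(a)] Renaming a term does not change its image under $\tau$.
\item[(b)] If $t=(P,c,g)$ precedes $t'=(P',c',g')$ and $\tau(t)\le\tau(t')$, then
$g\le g'$ generically.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the construction of $X$, for all $\Lambda$ simultaneously.

\medskip\noindent\emph{Numbers.}
Let $X=\Nat$. We take $Z=\omega+\Lambda$, i.e., the natural numbers followed by the
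colours. Let $P=\{p_1<\cdots<p_n\}$, and let $i\ge0$ be least such that $g$ is
generically equal to a function $h$ of $z_{p_1},\ldots,z_{p_i}$. If $i=0$, then
$\tau(t)$ is the constant value of $h$. Otherwise we call $p_i$ the \emph{leading
index} of $t$, and $\tau(t)$ is the colour $c(p_i)$. Property (a) follows from (G1).

We claim that, if $i>0$, then $g>E$ generically for every $\Nat$-valued function $E$ of
finitely many parameters earlier than $z_{p_i}$. Suppose instead that $h\le E$
generically. Then, generically in the earlier parameters, $h$ is bounded on a set of
values of $z_{p_i}$ that belongs to $\calU$. It is therefore constant on such a set.
Let $h_0(z_{p_1},\ldots,z_{p_{i-1}})$ be the unique $m$ with
$(\calU z_{p_i})\,h=m$ when there is one, and $0$ otherwise. We obtain $h=h_0$
generically, contrary to the choice of $i$.

For (b), there are three cases. If both types are numbers, the conclusion is
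immediate. If only $\tau(t)$ is a number, apply the claim to $t'$ with a constant $E$.
If both are colours, the leading index of $t$ is smaller than that of $t'$, because $t$
precedes $t'$. Apply the claim to $t'$ with $E=h$.

\medskip\noindent\emph{Products.}
The type of a term is the pair of the types of its two projections. Both properties
follow componentwise, using (G2).

\medskip\noindent\emph{Hoare order.}
Let $X=\Ho(X_0)$. Add a new greatest colour $\top$ to $\Lambda$, and let $Z_0$ and
$\tau_0$ be given by induction for $X_0$ and this enlarged set of colours. For
$p\in\Rat$, let $\nxt_P(p)$ be the least element of $P$ that is at least $p$, or
$+\infty$ if there is none. Put
\[
c^\uparrow(p)=c(\nxt_P(p)),\qquad\text{where } c(+\infty)=\top.
\]
An \emph{element} of $t=(P,c,g)$ is a term $(A,c^\uparrow|_A,h)$ over $X_0$ such that
$A\supseteq P$ and $h\in g$ generically. Define
\[
Z=\Ho^\infty(Z_0),\qquad \tau(t)=\{\tau_0(e): e\text{ is an element of }t\}.
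\]
Property (a) holds because every strictly increasing map from $P$ to $\Rat$ extends to an
automorphism of $(\Rat,<)$.

Assume the hypotheses of (b), and suppose that $g\not\le_{\Ho}g'$ generically. Let
$A=P\cup P'$. For each valuation of the parameters indexed by $A$, choose a member $h$ of
$g$ that is below no member of $g'$, or an arbitrary value if there is no such member.
This defines an element $e=(A,c^\uparrow|_A,h)$ of $t$. Since $\tau(t)\le_{\Ho}\tau(t')$,
there is an element $e'=(A',c'^\uparrow|_{A'},h')$ of $t'$ with
$\tau_0(e)\le\tau_0(e')$.

Keep $P'$ fixed, and move the indices in $A'\setminus P'$ upwards within their
intervals of $\Rat\setminus P'$, preserving their order. As $A$ is finite and $\Rat$ is
dense without endpoints, we can arrange that
\begin{equation}
\label{eq:up}
p<\nxt_{P'}(q)\ \text{ implies }\ p<q\qquad(p\in A,\ q\in A').
\end{equation}
After this renaming, $e'$ is still an element of $t'$ and has the same type.

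We check that $e$ precedes $e'$. Let $p\in A$ and $q\in A'$ satisfy
$c^\uparrow(p)\le c'^\uparrow(q)$. If $\nxt_{P'}(q)=+\infty$, then $p<q$ by
\eqref{eq:up}. Otherwise neither colour is $\top$. Since $t$ precedes $t'$, we have
$p\le\nxt_P(p)<\nxt_{P'}(q)$, and again $p<q$.

By induction, $h\le h'$ generically. Also $h'\in g'$ generically. This contradicts the
choice of $h$.

\medskip\noindent\emph{Smyth order.}
Let $X=\Sm(X_0)$. This time add a new least colour to $\Lambda$, and obtain $Z_0$ and
$\tau_0$ by induction. Let $\prv_P(p)$ be the greatest element of $P$ that is at most
$p$, or $-\infty$ if there is none. Put $c^\downarrow(p)=c(\prv_P(p))$, where
$c(-\infty)$ is the new colour. Define elements and $\tau$ as before, with
$c^\downarrow$ in place of $c^\uparrow$, and let $Z=\Sm^\infty(Z_0)$. Property (a) holds
for the same reason.

Assume the hypotheses of (b), and suppose that $g\not\le_{\Sm}g'$ generically. With
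$A'=P\cup P'$, choose an element $e'=(A',c'^\downarrow|_{A'},h')$ of $t'$ such that
generically $h'$ is above no member of $g$. Since $\tau(t)\le_{\Sm}\tau(t')$, there is an
element $e=(A,c^\downarrow|_A,h)$ of $t$ with $\tau_0(e)\le\tau_0(e')$. Rename $e$ by
moving the indices in $A\setminus P$ downwards within their intervals of
$\Rat\setminus P$, so that
\begin{equation}
\label{eq:down}
\prv_P(p)<q\ \text{ implies }\ p<q\qquad(p\in A,\ q\in A').
\end{equation}
Let $p\in A$ and $q\in A'$ satisfy $c^\downarrow(p)\le c'^\downarrow(q)$. If
$\prv_P(p)=-\infty$, then $p<q$ by \eqref{eq:down}. Otherwise neither colour is the new
one, so $\prv_P(p)<\prv_{P'}(q)\le q$, and again $p<q$. Thus $e$ precedes $e'$. By
induction, generically $h\le h'$ and $h\in g$. This contradicts the choice of $h'$.
\end{proof}

\subsection{Translation from Ordinals to Words}
\label{sec:ordinals}

For every $\lambda<\omega^2$, choose rationals $p_\lambda<q_\lambda$ such that
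$q_\lambda<p_\mu$ whenever $\lambda<\mu$. This is possible because every countable linear
order embeds into $\Rat$.

Fix $k\ge1$. For $0\le j\le k$ and $i\ge1$, put
\[
x_{j,i}=z_{p_\lambda},\qquad y_{j,i}=z_{q_\lambda},\qquad
\text{where }\lambda=\omega\cdot(k-j)+i.
\]
We call $j$ the \emph{level} of these parameters. Level $k$ is the earliest and level $0$
is the latest. Within level $j$ the order is $x_{j,1},y_{j,1},x_{j,2},y_{j,2},\ldots$

We first use the alphabet $\{1,\ldots,k\}$. For words over this alphabet, write
$u\trianglelefteq v$ if some strictly increasing map of positions sends every letter of $u$
to a greater or equal letter of $v$.

For $j\le k$ and $\beta<\theta_j$, we define a word $w_j^x(\beta)$ that depends on
finitely many parameters of levels $1,\ldots,j$. Let $w_0^x(0)=\epsilon$. For $j\ge1$,
write $\beta=\omega^{\beta_1}+\cdots+\omega^{\beta_r}$ in Cantor normal form, with
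$r\ge0$ and $\theta_{j-1}>\beta_1\ge\cdots\ge\beta_r$, and let
\[
w_j^x(\beta)=
\bigl(w_{j-1}^x(\beta_1)\,j\bigr)^{x_{j,1}}\cdots
\bigl(w_{j-1}^x(\beta_r)\,j\bigr)^{x_{j,r}}.
\]
The $r$ displayed factors are the \emph{blocks} of the word. The word $w_j^y(\beta)$ is
defined in the same way from the parameters $y_{j,i}$.

\begin{example}
The ordinal $\omega^2+\omega<\theta_2$ is encoded by
\[
w_2^x(\omega^2+\omega)=
\bigl(1^{x_{1,1}+x_{1,2}}\,2\bigr)^{x_{2,1}}\bigl(1^{x_{1,1}}\,2\bigr)^{x_{2,2}}.
\]
Generically, the inner exponents are much larger than the outer ones.
\end{example}

\begin{lemma}
\label{lem:levels}
Let $0\le j\le k$ and $\gamma<\beta<\theta_j$. Let $E$ be a positive integer-valued
function of finitely many parameters of levels greater than $j$. Generically,
$w_j^x(\beta)$ cannot be cut into at most $E$ consecutive pieces such that each piece $w$
satisfies $|w|\le1$ or $w\trianglelefteq w_j^y(\gamma)$.
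\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$ there are no such ordinals. Let $j\ge1$, and let
$\beta_1\ge\cdots\ge\beta_r$ and $\gamma_1\ge\cdots\ge\gamma_s$ be the exponents of the two
normal forms. Let $i$ be the first position at which these sequences differ. Since
$\gamma<\beta$, we have $i\le r$, and either $i=s+1$ or $\gamma_i<\beta_i$. In both cases
$\gamma_\ell<\beta_i$ for all $\ell$ with $i\le\ell\le s$. Put
\[
u=w_{j-1}^x(\beta_i),\qquad v_\ell=w_{j-1}^y(\gamma_\ell),\qquad
Y=y_{j,1}+\cdots+y_{j,i-1},\qquad K=Y+s+2.
\]
The following two properties hold generically:
\begin{gather}
x_{j,i}\ge EK,\label{eq:many}\\
u\ntrianglelefteq(v_\ell\,j)^{y_{j,\ell}}\quad\text{for }i\le\ell\le s.\label{eq:block}
\end{gather}
The first follows from (G3). For the second, an embedding would cut $u$ into at most
$2y_{j,\ell}$ pieces, each of which has length at most one or embeds into $v_\ell$. The
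induction hypothesis, with the bound $2y_{j,\ell}+1$, excludes this generically.

Fix values that satisfy \eqref{eq:many} and \eqref{eq:block}, and suppose that
$w_j^x(\beta)$ can be cut as in the statement. Its $i$-th block contains $E$ disjoint
factors $(u\,j)^K$. There are at most $E-1$ cuts, so one of these factors lies inside a
piece. Its length is at least two, and hence
\[
(u\,j)^K\trianglelefteq w_j^y(\gamma).
\]
The word on the right has no letter greater than $j$, so every $j$ is mapped to a $j$. Its
first $i-1$ blocks contain exactly $Y$ letters $j$. The $(Y+1)$-th letter $j$ on the left
is therefore mapped beyond these blocks. This is impossible if $i=s+1$.

If $i\le s$, the last $s+1$ copies of $u\,j$ are mapped into the blocks $i,\ldots,s$. There
are fewer than $s$ boundaries between these blocks, and each is crossed by the image of at
most one copy. Some copy is thus mapped into a single block, contrary to \eqref{eq:block}.
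\end{proof}

We now pass to two letters. Let $B^x$ replace each letter $i\in\{1,\ldots,k\}$ by
$a^{x_{0,i}}b$, and put $W^x(\beta)=B^x(w_k^x(\beta))$. Define $B^y$ and $W^y$ in the same
way.

\begin{lemma}
\label{lem:binary}
If $\gamma<\beta<\theta_k$ and $R\ge1$, then generically
$W^x(\beta)\not\sqsubseteq(W^y(\gamma))^R$.
\end{lemma}
\begin{proof}
Let $u=w_k^x(\beta)$ and $v=(w_k^y(\gamma))^R$. The two words to be compared are $B^x(u)$
and $B^y(v)$. By Lemma~\ref{lem:levels} with $E=R$, generically $u\ntrianglelefteq v$. The
length of $v$ does not depend on level $0$. By (G3), generically
\[
x_{0,i}>|v|\cdot y_{0,i'}\qquad\text{for all }1\le i'<i\le k.
\]
Fix values with both properties, and suppose that $B^x(u)\sqsubseteq B^y(v)$. The images of
the letters $b$ divide a prefix of $v$ into consecutive nonempty factors, one for each
position of $u$. If that position holds the letter $i$, the encoding of its factor contains
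at least $x_{0,i}$ letters $a$. By the displayed inequalities, the factor cannot consist
only of letters smaller than $i$. Choosing such a greater or equal letter in each factor
gives $u\trianglelefteq v$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
After composing $f$ with a reflection, we may assume that $X$ is basic. Apply
Lemma~\ref{lem:types} with $\Lambda=\omega^2$ to obtain $Z$ and $\tau$. Then use
Lemma~\ref{lem:small} to choose $k$ such that $\theta_k$ does not reflect into $Z$. The
encoding above needs only colours below $\omega^2$, whatever $k$ is, so these choices can be
made in this order.

For $\beta<\theta_k$, let $t_\beta$ be the term with function $f(W^x(\beta))$. Its indices
are the finitely many $p_\lambda$ used in $W^x(\beta)$, and $p_\lambda$ has colour $\lambda$.
The map $\beta\mapsto\tau(t_\beta)$ is not a reflection. Hence there are
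$\gamma<\beta<\theta_k$ with $\tau(t_\beta)\le\tau(t_\gamma)$.

Rename $t_\gamma$ by $p_\lambda\mapsto q_\lambda$. The resulting term has the same type, and
its function is $f(W^y(\gamma))$. It is preceded by $t_\beta$, since $\lambda\le\mu$ implies
$p_\lambda<q_\mu$. By Lemmas~\ref{lem:types} and~\ref{lem:binary}, generically
\[
f(W^x(\beta))\le f(W^y(\gamma))
\qquad\text{and}\qquad
W^x(\beta)\not\sqsubseteq(W^y(\gamma))^R.
\]
By (G2), some values of the parameters satisfy both properties. They give the required
words.
\end{proof}

\section{Expressive Power of Depth-Bounded Programs}
\label{sec:limits}

We can now state the result for programs. The bound on the depth is needed only at the
moment when the whole input has been received.

\begin{theorem}
\label{thm:main}
Fix a labelled TDL program and a number $d$. Suppose that, for every $u\in\{a,b\}^*$, there
is a configuration $G_u$ of depth at most $d$ such that $\Put(u)$ labels a run from an
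initial configuration to $G_u$, and $\Get(u)$ labels a run from $G_u$ to an accepting
configuration. Then, for every $R\ge1$, the language of the program contains a word
\[
\Put(v)\,\Get(u)\qquad\text{with }u,v\in\{a,b\}^*\text{ and }u\not\sqsubseteq v^R.
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:conf}, the map $u\mapsto G_u$ takes values in a nested order.
Theorem~\ref{thm:order} gives $u$ and $v$ with $G_u\preccurlyeq G_v$ and
$u\not\sqsubseteq v^R$. The word $\Put(v)$ leads from an initial configuration to $G_v$. By
Lemma~\ref{lem:mono}, the word $\Get(u)$ leads from $G_v$ to an accepting configuration.
\end{proof}

\begin{corollary}
\label{cor:converse}
No depth-bounded labelled TDL program has language $\Ch$. Consequently, there is a monadic
\MSR{} specification whose set of traces is not the language of any such program.
\end{corollary}
\begin{proof}
By \eqref{eq:channel}, such a program would satisfy the hypothesis of
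Theorem~\ref{thm:main} and violate its conclusion for $R=1$. The second claim follows from
Proposition~\ref{prop:positive}.
\end{proof}

The proof of Theorem~\ref{thm:main} uses only two facts: states form a nested order, and a
larger state accepts every word that a smaller one accepts. It therefore applies to other
well-structured models.

\begin{corollary}
\label{cor:models}
Even with silent transitions, $\Ch$ is not the coverability language of a $\nu$-Petri net,
an unordered data net with whole-place operations, or a nested reset counter system of any
order.
\end{corollary}
\begin{proof}
The first two models are monotone for the order $\Mul(\Nat^d)$ on markings up to renaming,
where $d$ is the number of places \citep{RF11,Ros17}. The third is monotone for the
root-preserving embedding of trees of a fixed height with labels in a finite set $Q$
\citep{BS26}. These tree orders are given by $T_0=Q$ and $T_{h+1}=Q\times\Mul(T_h)$. In each
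case a step is matched by the same transition, and the order is nested by
Lemma~\ref{lem:hall}.
\end{proof}

\subsection{The Inputs That Can Be Relayed}

A protocol may use a channel only for certain sequences of messages. Let $\Sigma$ be a
finite alphabet, and let $D\subseteq\Sigma^*$ be nonempty and closed under subwords. The task
of receiving a word of $D$ and then delivering it with losses is described by the language
\[
L_D=\{\Put(v)\,\Get(u): v\in D,\ u\sqsubseteq v\}.
\]
In bounded depth, names do not enlarge the class of such tasks that can be solved.

\begin{theorem}
\label{thm:dichotomy}
For a nonempty subword-closed set $D\subseteq\Sigma^*$, the following are equivalent.
\begin{enumerate}
\item $L_D$ is the language of a depth-bounded labelled TDL program.
\item $D\subseteq m_1^*\cdots m_n^*$ for some letters $m_1,\ldots,m_n$, not necessarily
distinct.
\item $L_D$ is the set of traces of a TDL program without variables.
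\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (3) implies (1).

Suppose that (2) fails. Then the words of $D$ have unboundedly many changes of letter.
Indeed, a word with fewer than $r$ changes belongs to $(\sigma_1^*\cdots\sigma_s^*)^r$, where
$\sigma_1,\ldots,\sigma_s$ lists $\Sigma$. As $\Sigma$ is finite, there are distinct letters
$a,b$ such that the factor $ab$ occurs unboundedly often in words of $D$. Closure under
subwords gives $\{a,b\}^*\subseteq D$. Theorem~\ref{thm:main} with $R=1$ now excludes (1).

Suppose that (2) holds. The set $D$ is regular by Higman's lemma \citep{Hig52}, and it is
closed under prefixes. A single controller stores the state of a deterministic automaton
for $D$ and an index $i\in\{1,\ldots,n\}$. The index starts at $1$ and can be increased
silently. In a first phase, the controller can perform $\Put_{m_i}$ if the word received
stays in $D$. This step creates a thread of kind $i$. The controller may then silently enter
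a second phase, resetting $i$ to $1$. In this phase it performs $\Get_{m_i}$ by a rendez-vous
with a thread of kind $i$, on a constant channel reserved for that kind. That thread then
stops.

The traces are the words
\[
\Put(m_1^{r_1}\cdots m_n^{r_n})\,\Get(m_1^{s_1}\cdots m_n^{s_n})
\]
with $m_1^{r_1}\cdots m_n^{r_n}\in D$ and $s_i\le r_i$ for all $i$. These are exactly the words
of $L_D$, which proves (3).
\end{proof}

\section{Conclusions and Related Work}
\label{sec:conclusions}

The order introduced by the translation from TDL to \MSR{} adds expressive power that no
number of variables can supply in bounded depth. Any class of TDL programs that has all the
languages of monadic \MSR{} must contain programs that build arbitrarily long chains of
names. Two kinds of messages suffice to force this, and one kind does not.

Our argument gives no bound on the lengths of the words in Theorem~\ref{thm:main}. We also do
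not settle the opposite comparison, namely whether $\Mul(\Nat^d)$ reflects into words over a
sufficiently large alphabet, or whether lossy channel systems have all the languages of
monadic TDL programs.

\paragraph{Related Work}
\citet{ADV11} classify well-structured systems by their languages, and place lossy channel
systems strictly below constrained multiset rewriting. The closest work is that of
\citet{BFHR13}. The passage from a language that stores and retrieves an object to a
reflection, used in Theorem~\ref{thm:main}, is their idea. Theorem~\ref{thm:order} adds an
obstruction that persists when the maximal order type of the target is arbitrarily large
below $\varepsilon_0$.

Complexity offers another way to compare models. Coverability is
$\mathbf F_{\omega\cdot2}$-complete for $\nu$-Petri nets \citep{LS16} and
$\mathbf F_{\omega^\omega}$-complete for lossy channel systems \citep{CS08}. This gap already
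suggests a route to separating the languages of these two models, but it does not address
reflections. No such gap exists for unordered data nets, where coverability is
$\mathbf F_{\omega^\omega}$-complete \citep{Ros17}. For depth-bounded processes and nested
counter systems the gap goes the other way, since coverability is
$\mathbf F_{\varepsilon_0}$-complete \citep{Bal22,BS26}. To our knowledge,
Theorem~\ref{thm:order} is new even for the targets $\Mul(\Nat^d)$, as are the separations
from these stronger models.

Iterated ultrafilter quantifiers are a standard tool of Ramsey theory. Labelling finite
patterns by ordinals is in the spirit of the dilators of \citet{Gir81}. Encodings of Cantor
normal forms by nested separators are used for priority channels by \citet{HSS14}. There the
semantics of the channel protects the separators. In Section~\ref{sec:ordinals} any letter may
be lost, and the nesting is protected by the relative magnitudes of the repetition counts.

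\appendix
\section{An Ordinal Bound for Type Orders}

A \emph{well-quasi-order} (wqo) is an order in which every infinite sequence
$y_0,y_1,\ldots$ has $y_i\le y_j$ for some $i<j$. Its \emph{maximal order type} $o(Y)$ is
the largest order type of a linear extension of its quotient partial order. An \emph{ideal}
is a nonempty, directed, downward closed subset. We use the following published facts about
wqos $Y$ and $Y'$.
\begin{itemize}
\item[(W1)] An order $X$ that reflects into $Y$ is a wqo, and $o(X)\le o(Y)$
\citep[see][]{BFHR13}. For an ordinal $\alpha$, we have $o(\alpha)=\alpha$.
\item[(W2)] The product $Y\times Y'$ is a wqo whose maximal order type is the natural
product of $o(Y)$ and $o(Y')$ \citep{JP77}.
\item[(W3)] The set $Y^*$ of finite sequences is a wqo under Higman's embedding
\citep{Hig52}, and $o(Y^*)\le\omega^{\omega^{o(Y)+1}}$ \citep{Sch79}.
\item[(W4)] Every downward closed subset of $Y$ is a finite union of ideals
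\citep[see][]{GHKKS20}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Call an order \emph{finitary} if it is built from ordinals below $\varepsilon_0$ by finitely
many applications of $\times$ and $\Ho$. Call it \emph{small} if it reflects into a finitary
order. Small orders are closed under $\times$ and $\Ho$.

Listing the members of a finite set reflects $\Ho(Y)$ into $Y^*$. The ordinals below
$\varepsilon_0$ are closed under successor, natural product, and
$\alpha\mapsto\omega^\alpha$. By (W1)--(W3), every small order $Z$ is therefore a wqo with
$o(Z)<\varepsilon_0$. By (W1), no $\theta_k>o(Z)$ reflects into it. It remains to show that
type orders are small.

Let $\Down(Y)$ and $\Id(Y)$ be the downward closed subsets and the ideals of $Y$, both ordered
by inclusion. For a wqo $Y$, choosing decompositions as in (W4) gives a reflection
\begin{equation}
\label{eq:ideals}
\Down(Y)\longrightarrow\Ho(\Id(Y)).
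\end{equation}
We prove by induction that $\Id(Y)$ is small for every finitary $Y$.
\begin{itemize}
\item The ideals of an ordinal $\alpha$ are initial segments, so $\Id(\alpha)$ reflects into
$\alpha+1$.
\item An ideal of $Y\times Y'$ is the product of its two projections, which are ideals. So
$\Id(Y\times Y')$ reflects into $\Id(Y)\times\Id(Y')$.
\item If $J$ is an ideal of $\Ho(Y)$, then $\bigcup J$ is downward closed. By directedness,
$J$ consists exactly of the finite subsets of $\bigcup J$. So $\Id(\Ho(Y))$ reflects into
$\Down(Y)$, which is small by \eqref{eq:ideals} and the induction hypothesis.
\end{itemize}
By \eqref{eq:ideals}, $\Down(Y)$ is thus small for every finitary $Y$.

Write ${\downarrow}A$ and ${\uparrow}A$ for the downward and upward closures of
$A\subseteq Y$. The map $A\mapsto{\downarrow}A$ reflects $\Ho^\infty(Y)$ into $\Down(Y)$, and
the map $A\mapsto Y\setminus{\uparrow}A$ reflects $\Sm^\infty(Y)$ into $\Down(Y)$. Since
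reflections lift to $\Ho^\infty$ and $\Sm^\infty$, small orders are closed under both
constructions. Hence every type order is small.
\end{proof}

\end{document}
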